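# Convergence and Stability of Adaptive CSMA with General Transmission Times

Claude

*Autonomous unpublished manuscript*

***Abstract*—Jiang and Walrand proved that their adaptive CSMA algorithm converges for strictly feasible arrival rates when transmission times are exponential, step sizes are suitably small and adjustment periods grow without bound. We prove convergence of the same algorithm for i.i.d. transmission times of any distribution with finite mean. Our step-size conditions allow constant periods and can be met without knowing the network. As in their model, backoffs are exponential, there are no collisions, and arrivals are bounded and i.i.d. For vanishing, non-summable step sizes whose ratio to the period is non-increasing, we find the exact condition for convergence in all such networks: the ratio must be $O(1/t)$ at time $t$, and the sum of the step sizes must be $o(\log t)$ along a subsequence. Under a somewhat stronger condition, the algorithm is also rate stable on the boundary of the capacity region, and in overload it minimizes the Euclidean growth rate of the queues.**

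***Index Terms*—Distributed scheduling, CSMA, insensitivity, stochastic approximation, heavy tails**

## I. Introduction

Links of a wireless network that interfere with one another must take turns, preferably without a central scheduler. In the adaptive CSMA algorithm of Jiang and Walrand [2], each link controls its backoff rate through one number, its "transmission aggressiveness" (TA). At the end of each adjustment period, the link moves its TA according to the difference between the traffic and the service it has observed.

The main theorem of [1] shows that the TA's converge for every strictly feasible arrival vector, with no cap imposed on them. Its proof bounds the mixing time of a finite reversible Markov chain, and lets the periods outgrow that bound. It therefore needs exponential transmission times and unbounded periods. The analyses in [3], [4] also use Markov chains and growing periods. Constant periods are treated in [5], [6], and [6] allows transmission lengths of finite support in a slotted model, but both confine the parameters to a bounded set chosen in advance. Queue-based variants of CSMA have a separate stability theory [9], [10]. Jiang and Walrand ask in [1] whether their conditions can be relaxed.

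For fixed TA's, the throughputs depend on the transmission times only through their means [11], [12]. This insensitivity says nothing about how long the network takes to deliver those throughputs, which is what an adaptive algorithm needs. With packets of constant length, for instance, the state space is continuous and the process is not reversible. With infinite variance, it does not mix exponentially fast.

In this paper we replace the mixing time by the time until all links are silent, and we bound that time for every distribution with finite mean. For collision-free CSMA with exponential backoffs and bounded i.i.d. arrivals, we obtain the following.

(i) Under conditions (C1)–(C3) below, the TA's converge for all strictly feasible rates. This contains the main theorem of [1]. For example, step sizes $1/[(i+1)\log(i+1)]$ with any constant period work for every conflict graph and all finite-mean transmission times. With the "gap" term of [1], the queue lengths are also tight.

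(ii) Under a stronger condition, which the same example satisfies, we determine the growth rate of the queues for every arrival vector. It is zero on the whole closed capacity region.

(iii) If the step sizes vanish, are not summable, and have a non-increasing ratio to the periods, we give a necessary and sufficient condition for convergence in all networks. For this class of settings, that answers the question of [1] for general conflict graphs.

Section II gives the model. Sections III, IV and V prove (i), (ii) and (iii). Section VI concludes, and Section VII contains the deferred proofs.

## II. Basic Model and Problem Statement

### A. Network Interference Model

The $K$ links, each of unit capacity, are the vertices of a conflict graph $G$. Let $\mathcal I\subset\{0,1\}^K$ be the family of its independent sets (IS's). We identify a set with its indicator vector. The links transmitting at time $t$ form an IS $x(t)$. A link is *free* if neither it nor any of its neighbors is transmitting.

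### B. Throughput-optimality Objective

Let $A(t)$ be the vector of fluid traffic that has arrived by time $t$. The rate $\dot A(t)\in[0,\bar\lambda]^K$ is constant on each slot $[j,j+1)$ and i.i.d. across slots, with mean $\lambda$. The Bernoulli arrivals of [1] are a special case, with $\bar\lambda=1$.

The capacity region $\bar{\mathcal C}$ is the convex hull of $\mathcal I$. We call $\lambda$ *strictly feasible* if it lies in the interior $\mathcal C$. Put $S(t)=\int_0^t x(u)du$. The queues start empty, so

$$Q_k(t)=\sup_{0\le u\le t}\{A_k(t)-A_k(u)-S_k(t)+S_k(u)\}.\tag{1}$$

Throughout, $\|\cdot\|$ is the Euclidean norm. The system is *rate stable* if $Q(t)/t\to0$ almost surely (a.s.). The queues are *tight* if $\sup_tP(\|Q(t)\|>R)\to0$ as $R\to\infty$.

## III. The Adaptive CSMA Algorithm and Its Convergence

Given a TA vector $r\ge0$, a free link $k$ starts a transmission at rate $e^{r_k}$. As in [1], it sends dummy data when its queue is empty. Its transmission times are i.i.d. copies of a variable $\ell_k>0$ with an arbitrary law $F_k$ of finite mean $m_k$. Arrivals, backoff clocks and transmission times are mutually independent.

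The state is the vector $y(t)$ of residual transmission times, whose support is $x(t)$. Define

$$Z(r)=\sum_{x\in\mathcal I}\prod_{k\in x}m_ke^{r_k},\qquad p(x;r)=\frac{\prod_{k\in x}m_ke^{r_k}}{Z(r)},\qquad s(r)=\sum_{x\in\mathcal I}p(x;r)\,x.$$

For fixed $r$, the process $y(t)$ is a loss network. By [12, Theorem 2 and Example 2], it has a stationary distribution $\pi_r$ which, on the states with support $x\in\mathcal I$, is

$$\pi_r(dy)=\frac1{Z(r)}\prod_{k\in x}e^{r_k}P(\ell_k>y_k)\,dy_k.\tag{2}$$

Thus $s(r)$ is the vector of stationary service rates.

### A. Review of the ideas behind the algorithm

Fix $c>0$ and $\bar w\ge0$. Let $w(\rho)=\min\{c/\rho,\bar w\}$, with $w(0)=\bar w$, and let $\Phi(\rho)=\int_0^\rho w$. Following [1], [2], the algorithm seeks the minimum over $r\ge0$ of

$$L(r)=\log Z(r)-\lambda\cdot r-\sum_k\Phi(r_k).\tag{3}$$

The gradient $g_k(r)=s_k(r)-\lambda_k-w(r_k)$ is bounded and Lipschitz. The Hessian of $\log Z$ is the covariance matrix of $p(\cdot;r)$, so $L$ is strictly convex.

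If $\lambda\in\mathcal C$, then $\max_x(x-\lambda)\cdot r$ grows linearly in $\|r\|$, while $\Phi(\rho)=o(\rho)$. Hence $L$ has a unique minimizer $r^*\ge0$, and $s_k(r^*)\ge\lambda_k+w(r_k^*)$. When all $m_k=1$, this is the vector $r^*$ of [1].

The noiseless algorithm is the projected gradient flow $z(\theta)$:

$$\dot z_k=-g_k(z)\ \text{ if }z_k>0,\qquad \dot z_k=[-g_k(z)]_+\ \text{ if }z_k=0.\tag{4}$$

We use the following standard facts [13, Ch. III]. From any $z(0)\ge0$ there is a unique Lipschitz solution. Its right derivative satisfies (4) at all times, and $\|\dot z\|$ is non-increasing. For almost every $\theta$ and all $z'\ge0$,

$$\frac{d}{d\theta}L(z)=-\|\dot z\|^2,\qquad (z-z')\cdot\dot z\le L(z')-L(z).\tag{5}$$

### B. TA adjustment algorithm

Fix step sizes $\alpha(i)>0$ and times $0=t_0<t_1<\cdots$ tending to infinity. Period $i$ is $[t_{i-1},t_i)$ and has length $T_i$. Let $\lambda'(i)$ and $s'(i)$ be the averages of $\dot A$ and $x$ over that period.

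**Algorithm 1** ([1]): Start with $r(0)=0$ and all links silent. At time $t_i$, each link $k$ sets

$$r_k(i)=\big[r_k(i-1)+\alpha(i)\{\lambda_k'(i)-s_k'(i)+w(r_k(i-1))\}\big]_+.\tag{6}$$

The choice $\bar w=0$ gives the algorithm without the gap, which is Algorithm 3 of [1].

Call $\gamma_i=\alpha(i)/T_i$ the *gain*. With $\lambda_{max}=\bar\lambda+\bar w$, put

$$\Gamma_n=\sum_{i\le n}\alpha(i),\qquad v_n=\gamma_{n+1}+\sum_{i>n}|\gamma_{i+1}-\gamma_i|,\qquad b=(2K+1)\lambda_{max}.$$

If the gain is non-increasing, then $v_n\le2\gamma_{n+1}$. Our conditions are:

- **(C1)** $\alpha(i)\to0$ and $\Gamma_n\to\infty$.
- **(C2)** $\liminf_n v_ne^{b\Gamma_n}=0$.
- **(C3)** Either **(a)** $\sup_it_i\gamma_i<\infty$, or **(b)** $\sum_i\alpha(i)^2/T_i<\infty$ and $E\ell_k^2<\infty$ for all $k$.

**Proposition 1:**

(i) The hypotheses of [1, Theorem 1] imply (C1)–(C3).

(ii) If the gain is non-increasing and $\liminf_n\Gamma_n/\log t_n<1/b$, then (C2) holds.

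(iii) Let $T_i$ be non-decreasing, for example constant, and let $\alpha(i)=1/[(i+1)\log(i+1)]$. Then (C1) and (C3a) hold, and $v_ne^{b\Gamma_n}\to0$ for every $b$.

See Appendix VII-A for the proof. Our main result follows.

**Theorem 1:** Let $G$ be any conflict graph, let the transmission times have finite means, and let $\lambda\in\mathcal C$. Under (C1)–(C3), Algorithm 1 satisfies $r(i)\to r^*$ a.s., and the system is rate stable. If $\bar w>0$, then $s_k(r^*)>\lambda_k$ for all $k$ and the queues are tight.

### C. Some notation

For $t$ in period $i$, let $r[t]=r(i-1)$ and $\gamma(t)=\gamma_i$. Put $\Gamma(t)=\int_0^t\gamma$. By (6),

$$\|r[t]\|\le\sqrt K\lambda_{max}\Gamma(t).\tag{7}$$

The letter $C$ denotes finite constants that may change from line to line. They may depend on the model and the algorithm's settings, but not on the variables $r,y,n,a,B,\epsilon$ used below.

The sequence $v_n$ is non-increasing. It bounds both the supremum and the total variation of $\gamma$ on $[t_n,\infty)$. Under (C3a), $\gamma(t)\le C/(1+t)$. So in both cases of (C3),

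$$\int_0^\infty\gamma^2=\sum_i\alpha(i)^2/T_i<\infty.$$

Let $\mathcal F_t$ be generated by the *entire* arrival process and by $y(u)$, $u\le t$. Write $P_y,E_y$ for the process with a fixed TA vector $r$ and initial state $y$. Put

$$W(y)=\max_ky_k,\qquad \Lambda(r)=\sum_ke^{r_k},\qquad H(r)=\Lambda(r)Z(r)\ge1.$$

Let $\mathbf e_k$ be the $k$'th unit vector. Since $\|\mathbf e_k+x\|^2\le K+3$ and $9K(K+3)\le4(2K+1)^2$,

$$H(r)\le Ce^{\sqrt{K+3}\,\|r\|},\qquad \sqrt{K(K+3)}\,\lambda_{max}\le\tfrac23b.\tag{8}$$

Finally, take $n$ so large that $\alpha(i)\le1$ for $i>n$. Put $n_0=n$, and let $n_{j+1}$ be the least index with $\Gamma_{n_{j+1}}\ge\Gamma_{n_j}+1$. We call the intervals $[t_{n_j},t_{n_{j+1}})$ the *windows after $n$*. On each of them, $\Gamma$ increases by between 1 and 2.

### D. Proof of Theorem 1

The proof has three parts. The first bounds the bias of the observed service for fixed TA's. The second lets the TA's vary. The third compares the algorithm with the flow (4).

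**Part 1: fixed TA's.** A large backoff rate cannot create many long transmissions, because a link sends only one packet at a time. The following lemma, proved in Appendix VII-B, makes this precise.

**Lemma 1:** There is an integrable random variable $\zeta\ge0$, whose law depends only on $F_1,\dots,F_K$, with the following property. Under Algorithm 1, or with any fixed $r$ and initial state, one can construct i.i.d. copies $\zeta_j$ of $\zeta$ such that every transmission started in $(j-1,j]$ has length at most $\zeta_j$. If all $E\ell_k^2$ are finite, so is $E\zeta^2$.

Put $\psi(t)=E\max_{j\le\lceil t\rceil}\zeta_j$. For every $a$ we have $\psi(t)\le a+\lceil t\rceil E[\zeta;\zeta>a]$, so $\psi(t)=o(t)$. Uniformly in $r$,

$$E_yW(y(t))\le[W(y)-t]_++\psi(t).\tag{9}$$

The next lemma is the central estimate.

**Lemma 2:** Let $\tau=\inf\{t\ge0:y(t)=0\}$. For all fixed $r\ge0$ and all $y$,

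$$E_y\tau\le C\{W(y)+H(r)\}.$$

*Proof:* We omit $r$ from the notation. Between starts of transmissions, the state follows $\phi_ty=[y-t\mathbf 1]_+$. For $\delta>0$, let $f(y)=1-E_ye^{-\delta\tau}$. Then $0\le f\le1$ and $f(0)=0$. Define

$$\mathcal Jf(y)=\sum_{k\text{ free}}e^{r_k}E[f(y+\ell_k\mathbf e_k)-f(y)],$$

$$\mathcal D(y)=\sum_{k\text{ free}}e^{r_k}E\big[(f(y+\ell_k\mathbf e_k)-f(y))^2\big].$$

*Step 1: an energy identity.* Generate the process from independent Poisson streams of attempts, with rates $e^{r_k}$ and marked with lengths. An attempt is discarded if its link is not free.

Put $\bar f=1-f$ and $W=W(y)$. Conditioning on the first attempt gives, for $0\le t\le W$,

$$\bar f(\phi_ty)=e^{-(\Lambda+\delta)(W-t)}+\int_t^We^{-(\Lambda+\delta)(u-t)}(\Lambda\bar f+\mathcal J\bar f)(\phi_uy)\,du.$$

So $t\mapsto f(\phi_ty)$ is Lipschitz and vanishes for $t\ge W$. For almost every $t<W$,

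$$\frac d{dt}f(\phi_ty)=-(\delta\bar f+\mathcal Jf)(\phi_ty).\tag{10}$$

Now start from $\pi$, so that $Ef(y(t))^2$ is constant. Its drift between jumps is given by (10). Its jumps have compensator density $\mathcal J(f^2)=2f\mathcal Jf+\mathcal D$. Adding the two and using $f(0)=0$, we get

$$\int\mathcal D\,d\pi=2\delta\int f\bar f\,d\pi\le\delta/2.\tag{11}$$

Also, $(\mathcal Jf)^2\le\Lambda\mathcal D$ by Cauchy–Schwarz. Integrating (10) therefore yields

$$f(y)\le\delta W(y)+\int_0^{W(y)}\sqrt{\Lambda\mathcal D(\phi_ty)}\,dt.\tag{12}$$

*Step 2: states with short residual times.* Fix $a_0\ge1$ such that $\psi(t)\le t/8$ for $t\ge a_0$. Suppose $W(y)\le a_0$. We claim that, for every $t\ge0$, the law of $\phi_ty(a_0)$ is at most $Z\pi$ as a measure.

Indeed, the initial transmissions have ended by time $a_0$. So each positive coordinate $k$ of $\phi_ty(a_0)$ equals $u+\ell-a_0-t$ for some attempt of link $k$, made at a time $u\le a_0$ with length $\ell$. The positive numbers of this form are a Poisson process with intensity at most $e^{r_k}P(\ell_k>y_k)dy_k$. These processes are independent across links. A union bound over tuples of attempts, compared with (2), proves the claim on each nonempty support. At the state 0 it holds because $Z\pi(\{0\})=1$.

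By (9), $P_y(W(y(a_0))>a_0)\le1/8$. Combining (11), (12), the claim and Jensen's inequality,

$$E_yf(y(a_0))\le\tfrac18+\delta a_0+a_0\sqrt{H\delta/2}.$$

For $\delta=1/(64a_0^2H)$, the right side is below $1/4$. Put $T_*=a_0+1/\delta\le65a_0^2H$. The Markov property gives

$$P_y(\tau>T_*)\le\frac{1/4}{1-e^{-1}}<\frac12.$$

*Step 3: all states.* Run the process in stages. A stage that begins at $y$ lasts $W(y)$ if $W(y)>a_0$, and $T_*$ otherwise. Stop after the first stage in which 0 is visited.

We show by induction on $n$ that the expected total duration of at most $n$ stages is at most $2W(y)+3T_*$. By (9) and Step 2, the two cases of the induction step are

$$W+2\psi(W)+3T_*\le2W+3T_*,\qquad T_*+2\psi(T_*)+\tfrac32T_*\le3T_*.$$

Each stage lasts at least $a_0$. Letting $n\to\infty$ gives $E_y\tau\le2W(y)+3T_*$. ∎

Define the bias over a time $B\ge1$ by

$$\beta_B(y,r)=\Big\|\frac1BE_y\int_0^Bx(t)\,dt-s(r)\Big\|.$$

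**Lemma 3:** $\beta_B(y,r)\le C\{\min(W(y),B)+H(r)+\psi(B)\}/B$.

*Proof:* From time $\tau$ on, the entrances to 0 split the path into i.i.d. cycles. By Lemma 2, their mean length is at most $CH(r)$. The renewal-reward theorem, applied to the process started from $\pi_r$, shows that the integral of $x-s(r)$ over a cycle has mean zero.

Let $\tau'$ be the first beginning of a cycle at or after $B$. By Wald's identity, the integral over $[\tau,\tau']$ has mean zero. Hence

$$B\beta_B\le\sqrt K\{E_y\tau+E_y(\tau'-B)\}\le C\{W(y)+H(r)+E_yW(y(B))\}.$$

Now use (9) and the trivial bound $\beta_B\le\sqrt K$. ∎

**Part 2: varying TA's.** The next three lemmas are proved in Appendices VII-C to VII-E.

**Lemma 4:** Let $\omega\ge0$ be a deterministic step function on a bounded interval $J=[u_0,u_1)$. Suppose that $\int_J\omega\le2$, and that the supremum and total variation of $\omega$ are at most $v$. Let $\Delta=\sum_{i:u_0<t_i<u_1}\alpha(i)$.

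Cut $J$ from the left into blocks $I=[u,u+B)$, where $B\ge1$, and put $\beta_I=\beta_B(y(u),r[u])$. Let $\epsilon>0$. Given $\mathcal F_{u_0}$, outside an event of probability at most

$$C\epsilon^{-6}v^2B^3\int_J\omega^2,\tag{13}$$

we have for all $t\in[u_0,u_1]$

$$\Big\|\int_{u_0}^t\omega(u)\{x(u)-s(r[u])\}du\Big\|\le\epsilon+C(1+\Delta)vB^{3/2}+\sum_{I\subset[u_0,t)}\beta_I\int_I\omega.\tag{14}$$

For exponential transmission times, the same holds with $x$ in place of $y$ as the state, in the definitions of both $\mathcal F_t$ and $\beta_B$.

Long transmissions are handled separately. Define

$$\mathcal B_a=\bigcup_{j:\zeta_j>a}[j-1,j+\zeta_j],\qquad \eta(a)=E[\zeta+2;\ \zeta>a].$$

The set $\mathcal B_a$ contains every transmission longer than $a$, and $\eta(a)\to0$ as $a\to\infty$.

**Lemma 5:** Under (C1) and (C3), for each $a$, almost surely

$$\limsup_{\theta\to\infty}\int_{\mathcal B_a}\gamma(t)1\{\theta\le\Gamma(t)\le\theta+2\}\,dt\le4\eta(a).$$

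**Lemma 6:** For $l\le i$, let

$$\mathcal E(l,i)=\max_{t_l\le t\le t_i}\Big\|\int_{t_l}^t\gamma(u)\{\dot A(u)-\lambda-x(u)+s(r[u])\}du\Big\|.$$

Let $z$ solve (4) with $z(0)=r(l)$. If $\Gamma_i-\Gamma_l\le\theta_0$, then

$$\|r(i)-z(\Gamma_i-\Gamma_l)\|\le C(\theta_0)\Big\{\mathcal E(l,i)+\sup_{j>l}\alpha(j)\Big\},$$

where $C(\theta_0)$ does not depend on $r(l)$. We call the left side the *tracking error*.

We now combine Lemmas 3 and 4. Given $\epsilon$, choose $a$ with $\eta(a)\le\epsilon$. Then choose $M\ge1$ such that $(a+1)/M\le\epsilon$ and $\psi(B)\le\epsilon B$ for all $B\ge M$. For a number $\bar H\ge1$, use blocks of length $B=M\bar H$.

For a block $I=[u,u+B)$, we have $\min(W(y(u)),B)\le a+|I\cap\mathcal B_a|$. So $H(r[u])\le\bar H$ implies

$$\beta_I\le C(\epsilon+|I\cap\mathcal B_a|/B).$$

Moreover, $B^{-1}|I\cap\mathcal B_a|\int_I\omega$ exceeds $\int_{I\cap\mathcal B_a}\omega$ by at most $B$ times the oscillation of $\omega$ on $I$. Thus (14) gives

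$$\Big\|\int_{u_0}^t\omega(u)\{x(u)-s(r[u])\}du\Big\|\le C\Big\{\epsilon+(1+\Delta)vB^{3/2}+\int_{J\cap\mathcal B_a}\omega\Big\}\tag{15}$$

for every $t\le u_1$ such that $H(r[u])\le\bar H$ on $[u_0,t)$. The last term is not multiplied by $\bar H$. This is why a finite mean suffices even though the TA's have no cap.

**Part 3: convergence.** Fix $\delta\in(0,1)$ and write $d(i)=\|r(i)-r^*\|$. By convexity, there is $\mu\in(0,\delta]$ such that

$$L(z)-L(r^*)\ge2\mu\|z-r^*\|\quad\text{whenever }z\ge0,\ \|z-r^*\|\ge\delta.$$

By (5), the distance from the flow to $r^*$ never increases, and it falls at rate at least $2\mu$ while it exceeds $\delta$. Restart the flow at the beginning of each window. As long as the tracking error in window $j$ is at most $\mu$,

$$d(i)\le d(n_j)+\mu\quad(n_j\le i\le n_{j+1}),\qquad d(n_{j+1})\le\max\{2\delta,\ d(n_j)-\mu\}.\tag{16}$$

Let $n\to\infty$ along a subsequence on which $v_ne^{b\Gamma_n}\to0$. Set

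$$\rho_n=\sqrt K\lambda_{max}\Gamma_n+\|r^*\|+2,\qquad \bar H=\max\{H(r):r\ge0,\ \|r-r^*\|\le\rho_n+1\}.$$

By (7), $d(n)\le\rho_n$. By (8), $\bar H\le Ce^{2b\Gamma_n/3}$. So $v_nB^{3/2}\to0$ for each fixed $\epsilon$.

Apply Lemma 4 to each window $J$ after $n$, with $\omega=\gamma$, $v=v_n$ and $\Delta\le2$. With probability tending to 1, the following hold in all these windows at once.

- Inequality (15) holds, because the probabilities (13) add up to at most $C\epsilon^{-6}v_n^2B^3\int_0^\infty\gamma^2\to0$.
- We have $\int_{J\cap\mathcal B_a}\gamma\le5\epsilon$, by Lemma 5.
- The increments of $\int_0^t\gamma(\dot A-\lambda)$ have norm at most $\epsilon$. Indeed, this integral converges a.s., since the slots contribute independent centered terms of total variance at most $C\int_0^\infty\gamma^2$.

On this event, and for large $n$, Lemma 6 bounds the tracking error at index $i$ by $C\epsilon$, provided that $d(l)\le\rho_n+1$ for $n\le l<i$. Choose $\epsilon$ with $C\epsilon\le\mu$.

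Induction on $i$, using (16), now gives $d(n_j)\le\rho_n$ and $d(i)\le\rho_n+1$ throughout. So (16) holds in every window, and $\limsup_id(i)\le3\delta$. This last event does not depend on $n$, so it has probability 1. Since $\delta$ is arbitrary, $r(i)\to r^*$ a.s.

Rate stability and tightness are proved in Appendix VII-F. ∎

In related work on Gibbs fields, Younes [7] proved convergence without projection when the step size is a small multiple of $1/i$ and the sampler is not run to equilibrium between updates. For exponential transmission times, Theorem 1 is a CSMA counterpart of that result. Balancing a growth bound such as (7) against a loss of ergodicity is an idea found in [7], [1] and [8]. The comparison with a flow is the usual ODE method [14].

The new ingredients are Lemma 2 and the separation of long transmissions in (15). The use of transport in (12), to recover what the energy (11) does not control directly, is in the spirit of hypocoercivity [15].

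## IV. Critical Load and Overload

Here $\lambda$ is arbitrary, so $L$ need not have a minimizer. Let $\sigma$ be the Euclidean projection of $\lambda$ onto $\bar{\mathcal C}$, and put $\nu=\lambda-\sigma$. Under any policy the average departure rates lie in $\bar{\mathcal C}$, so $\liminf_t\|Q(t)\|/t\ge\|\nu\|$ a.s. Algorithm 1 attains this bound.

**Theorem 2:** Let the transmission times have finite means. Assume (C1), (C3a) and $v_ne^{b\Gamma_n}\to0$. Then for every $G$ and every $\lambda$, we have $Q(t)/t\to\nu$ a.s. In particular, the system is rate stable for every $\lambda\in\bar{\mathcal C}$.

*Remark:* Similar variational descriptions of the growth rate are known for fluid models of maximal-weight scheduling [16] and for nonexpansive iterations [17].

*Proof:* In window $j$, (7) and (8) allow us to take $\bar H=Ce^{2b\Gamma_{n_j}/3}$ and $v=v_{n_j}$ in (15). Then $vB^{3/2}\to0$, and the probabilities (13) are summable in $j$. Use the Borel–Cantelli lemma, Lemma 5 and the convergence of $\int\gamma(\dot A-\lambda)$, and let $\epsilon\downarrow0$. This gives $\mathcal E(n_j,n_{j+1})\to0$ a.s. So for each fixed $\theta_0$, the tracking error in Lemma 6 tends to 0 as $l\to\infty$.

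We first show that $r(i)$ stays near a cone. The set $\bar{\mathcal C}$ is closed under decreasing coordinates within the orthant, so $\nu\ge0$. Define

$$V(z)=\max_{x\in\mathcal I}(x-\sigma)\cdot z\ge0,\qquad \mathcal K=\{z\ge0:V(z)=0\}.$$

The projection property gives $\nu\in\mathcal K$. Hoffman's bound [18] says that the distance to a nonempty polyhedron is at most a constant times the largest violation of its defining inequalities. Hence $V(z)\ge\mu\operatorname{dist}(z,\mathcal K)$ for all $z\ge0$, with some $\mu>0$.

Put $L_\sigma(z)=L(z)+\nu\cdot z$. It differs from $V(z)-\sum_k\Phi(z_k)$ by a bounded amount. Let $z'$ be the projection of $z$ onto $\mathcal K$, and let $d=\|z-z'\|$. Since $z'+\nu\in\mathcal K$, we have $\nu\cdot(z-z')\le0$. By (5) and the subadditivity of $\Phi$,

$$\frac d{d\theta}\frac{d^2}2\le L_\sigma(z')-L_\sigma(z)\le-\mu d+C+K\Phi(d).$$

So along the flow, $d$ falls at rate at least $\mu/2$ whenever it exceeds a fixed constant. As the tracking errors vanish, $\operatorname{dist}(r(i),\mathcal K)$ is a.s. bounded. So is $V(r(i))$.

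Next consider a flow with $V(z(0))\le V_0$. By (5),

$$\int_0^\theta\|\dot z\|^2=L(z(0))-L(z(\theta))\le V_0+C+K\Phi(\lambda_{max}\theta)+\int_0^\theta\nu\cdot\dot z.$$

Use $2\nu\cdot\dot z\le\|\nu\|^2+\|\dot z\|^2$ and the monotonicity of $\|\dot z\|$. We get $\|\dot z(\theta)\|^2\le\|\nu\|^2+o(1)$ as $\theta\to\infty$, uniformly over such flows.

By (4), $\|\dot z\|\ge\|[\lambda-s(z)]_+\|$. The point $\lambda-[\lambda-s(z)]_+=\min(\lambda,s(z))$ lies in $\bar{\mathcal C}$. So the projection inequality gives

$$\|[\lambda-s(z(\theta))]_+-\nu\|^2\le\|[\lambda-s(z(\theta))]_+\|^2-\|\nu\|^2\le o(1).$$

Compare $r(i)$ with the flow started at $r(l)$, where $\Gamma_i-\Gamma_l\in[\theta,\theta+1]$. Letting $i\to\infty$ and then $\theta\to\infty$ gives $[\lambda-s(r(i))]_+\to\nu$ a.s. Appendix VII-F shows that a.s.

$$Q_k(t)=\sup_{0\le u\le t}\int_u^t\{\lambda_k-s_k(r[u'])\}du'+o(t).\tag{17}$$

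If $\nu_k>0$, the integrand tends to $\nu_k$. If $\nu_k=0$, its positive part tends to 0. In both cases $Q_k(t)/t\to\nu_k$. ∎

## V. Necessity of the Conditions

There are two obstructions to larger gains. The first is a single long transmission.

**Proposition 2:** Assume (C1), a non-increasing gain, and $\sup_it_i\gamma_i=\infty$. Then there is a one-link network, with finite-mean transmission times and strictly feasible arrivals, in which $P(r(i)\to r^*)=0$.

See Appendix VII-G for the proof. The second obstruction appears even with exponential transmission times and arbitrarily light load.

**Theorem 3:** Assume (C1), a non-increasing gain, and $\sum_i\alpha(i)^2/T_i<\infty$. Suppose that $\Gamma_n\ge\kappa\log t_n$ for some $\kappa>0$ and all large $n$. Let transmission times be exponential with mean 1, and let the links have independent Bernoulli arrivals of rate $\lambda_0\in(0,1/10)$.

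Then there is a graph with $\frac1{10}\mathbf 1\in\bar{\mathcal C}$, and hence $\lambda\in\mathcal C$, on which with positive probability

$$\min_kr_k(i)\to\infty\qquad\text{and}\qquad\liminf_{t\to\infty}\frac1t\sum_kQ_k(t)\ge\tfrac56K\lambda_0.$$

For fixed $\lambda_0$, the graph has $O(1+1/\kappa)$ links.

The proof is in Appendix VII-H. It traps the active links in a short arc that travels around a ring. Persistent use of inefficient schedules also drives the instability found in [10] for queue-based CSMA. The logarithmic threshold resembles the one for simulated annealing [19].

**Corollary 1:** Assume (C1) and a non-increasing gain.

(i) We have $r(i)\to r^*$ a.s. for all conflict graphs, all finite-mean transmission times and all strictly feasible arrivals if and only if

$$\sup_i\frac{t_i\,\alpha(i)}{T_i}<\infty\qquad\text{and}\qquad\liminf_{n\to\infty}\frac{\sum_{i\le n}\alpha(i)}{\log t_n}=0.\tag{18}$$

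(ii) Suppose also that $\sum_i\alpha(i)^2/T_i<\infty$ and that transmission times are exponential with mean 1. Then the second condition in (18) is necessary and sufficient for a.s. convergence on all graphs with all strictly feasible arrivals. The same is true for rate stability.

*Proof:* Sufficiency follows from Proposition 1(ii) and Theorem 1. For necessity in (i), Proposition 2 gives the first condition, which implies $\sum_i\alpha(i)^2/T_i<\infty$. Theorem 3 then gives the second condition, in both (i) and (ii). ∎

*Remark:* Take Bernoulli arrivals, $T_i=1$ and $\alpha(i)=\kappa/i$ with $\kappa\le1$. Theorem 1 covers every graph with $(2K+1)\lambda_{max}<1/\kappa$, while Theorem 3 gives a failure with $O(1/\kappa)$ links. So the linear dependence of $b$ on $K$ cannot be improved. Theorem 3 also applies to $\alpha(i)=1/i$, $T_i=i$, a setting that is valid for the capped algorithm of [1].

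## VI. Conclusion

With suitable step sizes, adaptive CSMA needs neither exponential transmission times nor growing adjustment periods. For non-increasing gains satisfying (C1), condition (18) describes exactly the settings that converge in every network.

Our results retain exponential backoffs, perfect sensing, dummy packets and common update times. We have not treated general backoff distributions, or found the best gain for a given graph.

## VII. Appendices

### A. Proof of Proposition 1

(i) The hypotheses in [1] include exponential transmission times, non-decreasing $T_i$, $\sum\alpha(i)=\infty$, $\sum\alpha(i)^2<\infty$, and

$$\sum_n\gamma_{n+1}\Gamma_n\exp\{(\tfrac52K+1)\lambda_{max}\Gamma_n\}<\infty.$$

Conditions (C1) and (C3b) follow at once. Since $v_n\le2\sum_{i>n}\gamma_i$, we also have $v_ne^{b\Gamma_n}\le2\sum_{i\ge n}\gamma_{i+1}e^{b\Gamma_i}\to0$.

(ii) If (C2) fails, then $\gamma_{n+1}e^{b\Gamma_n}\ge\delta>0$ for all $n$. Hence

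$$e^{b\Gamma_{n+1}}-e^{b\Gamma_n}\ge b\,\alpha(n+1)e^{b\Gamma_n}\ge b\delta T_{n+1}.$$

Summing gives $e^{b\Gamma_n}\ge b\delta t_n$, contrary to the hypothesis.

(iii) Here $\Gamma_n=\log\log n+O(1)$, $t_i\gamma_i\le i\alpha(i)$ and $v_n\le2\alpha(n+1)/T_1$. These give all three claims. ∎

### B. Proof of Lemma 1

Choose $u_*>0$ with $P(\ell_k>u_*)\ge1/2$ for all $k$. Let $N_k(u)$ count the transmissions of link $k$ that start in $(j-1,j]$ and are longer than $u$. Each length is drawn independently of the past, so the compensation formula gives

$$E[N_k(u)\mid\mathcal F_{j-1}]=P(\ell_k>u)\,E[N_k(0)\mid\mathcal F_{j-1}].$$

Transmissions of one link do not overlap, so $N_k(u_*)\le1+1/u_*$. Therefore $E[N_k(0)\mid\mathcal F_{j-1}]\le C_0:=2(1+1/u_*)$.

Let $\xi_j$ be the largest length started in $(j-1,j]$, or 0 if there is none. Then

$$P(\xi_j>u\mid\mathcal F_{j-1})\le\min\Big\{1,\ C_0\sum_kP(\ell_k>u)\Big\}=:P(\zeta>u).$$

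This $\zeta$ has the stated moments. Apply the randomized probability integral transform to each $\xi_j$, conditionally on $\mathcal F_{j-1}$, using independent auxiliary randomness. This produces i.i.d. uniform variables. Applying the quantile function of $\zeta$ to them gives i.i.d. variables $\zeta_j\ge\xi_j$. ∎

### C. Proof of Lemma 4

For a block $I=[u,u+B)$, put

$$\omega_I=\int_I\omega\le vB,\qquad \bar x_I=\frac1B\int_Ix,\qquad \delta_I=(1+\lambda_{max})\sum_{i:u<t_i<u+B}\alpha(i).$$

No TA changes by more than $\delta_I$ within $I$, and $\sum_I\delta_I\le C\Delta$.

Replace the integral over $I$ in (14) by $\omega_I(\bar x_I-s(r[u]))$. The error is at most $C(B\operatorname{osc}_I\omega+\omega_I\delta_I)$. These errors, together with the last incomplete block, total at most $C(1+\Delta)vB$.

Given $\mathcal F_u$, the starts of transmissions in $I$ and their lengths form a marked point process. Its intensity is $e^{r_k[t]}1\{k\text{ free}\}F_k(d\ell)$. Since $\mathcal F_u$ contains the arrivals, this is a function of the process's own past. Compare it with the process whose TA's are frozen at $r[u]$.

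Write $\varepsilon_k(t)=r_k[t]-r_k[u]$. By the likelihood formula for point processes [20], the relative entropy of the actual law with respect to the frozen law is

$$E\Big[\sum_k\int_Ie^{r_k[t]}1\{k\text{ free}\}\big(\varepsilon_k-1+e^{-\varepsilon_k}\big)dt\ \Big|\ \mathcal F_u\Big].$$

If $\delta_I\le1$, this is at most $\delta_I^2$ times the expected number of starts in $I$. That number is at most $CB$, by the counting argument in Appendix B, which applies to any unit interval.

By Pinsker's inequality, the two laws are within $C\sqrt B\,\delta_I$ in total variation. This is also trivially true if $\delta_I>1$. Hence

$$\|E[\bar x_I\mid\mathcal F_u]-s(r[u])\|\le\beta_I+C\sqrt B\,\delta_I.$$

After weighting by $\omega_I$, the last terms total at most $C\Delta vB^{3/2}$.

It remains to bound the martingale with increments $\omega_I(\bar x_I-E[\bar x_I\mid\mathcal F_u])$. We have

$$\Sigma:=\sum_I\omega_I^2\le\min\Big\{2vB,\ B\int_J\omega^2\Big\}.$$

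By the maximal Azuma–Hoeffding inequality, its norm ever exceeds $\epsilon$ with probability at most

$$2Ke^{-\epsilon^2/(2K\Sigma)}\le C\epsilon^{-6}\Sigma^3.$$

This gives (13). For exponential lengths, $x$ is itself a Markov state for the frozen process, and the same argument applies. ∎

### D. Proof of Lemma 5

Consider the independent variables

$$X_j=1\{\zeta_j>a\}\min\{1,\ \Gamma(j+\zeta_j)-\Gamma(j-1)\}.$$

For fixed $u\ge0$, each time point lies in at most $u+2$ of the intervals $[j-1,j+u]$. Under (C3b), Cauchy–Schwarz therefore gives

$$\sum_jEX_j^2\le E[(\zeta+1)(\zeta+2)]\int_0^\infty\gamma^2<\infty.$$

Under (C3a),

$$\sum_jEX_j^2\le E\sum_j\min\{1,\ C(\zeta+1)^2/j^2\}\le CE(\zeta+1)<\infty.$$

In both cases, a.s. $X_j\to0$ and $\sum_j(X_j-EX_j)$ converges.

So for large $\theta$, every interval in the definition of $\mathcal B_a$ that meets $\{\theta\le\Gamma\le\theta+2\}$ has $\gamma$-integral $X_j<1$. Its index satisfies $\Gamma(j-1)\in[\theta-1,\theta+2]$. The indices with this property are consecutive, so over them $\sum X_j=\sum EX_j+o(1)$. For each of them,

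$$X_j\le1\{\zeta_j>a\}\int_{j-1}^{j+\zeta_j}\gamma(t)1\{\theta-1\le\Gamma(t)\le\theta+3\}\,dt.$$

Taking expectations and counting overlaps as above gives $\sum EX_j\le4\eta(a)$. ∎

### E. Proof of Lemma 6

Set $\hat r(\theta)=r(j)$ for $\Gamma_j-\Gamma_l\le\theta<\Gamma_{j+1}-\Gamma_l$. By (6), $\hat r$ is the coordinatewise Skorokhod reflection at 0 of the step function with values

$$r(l)-\int_0^{\Gamma_j-\Gamma_l}g(\hat r)+\int_{t_l}^{t_j}\gamma(u)\{\dot A(u)-\lambda-x(u)+s(r[u])\}du.$$

Likewise, $z$ is the reflection of $r(l)-\int_0^\theta g(z)$. Reflection is 2-Lipschitz in the supremum norm, and $g$ is bounded and Lipschitz on the whole orthant. So for $\theta\le\Gamma_i-\Gamma_l$,

$$\|\hat r(\theta)-z(\theta)\|\le C\Big\{\mathcal E(l,i)+\sup_{j>l}\alpha(j)+\int_0^\theta\|\hat r-z\|\Big\}.$$

Gronwall's inequality completes the proof. ∎

### F. Stability of the queues

*Proof of (17) under the hypotheses of Theorem 1 or Theorem 2.* Apply (15) with $J=[T,2T)$ and $\omega=v=1/T$, for $T=1,2,4,\dots$. The exceptional probability is at most $C\epsilon^{-6}B^3/T^3$, and $\Delta\le\Gamma(2T)-\Gamma(T)+C$.

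For Theorem 1, take $\bar H=H(r^*)+1$, which a.s. bounds $H(r[u])$ for all large $u$. Then $B$ is fixed and $\Delta=o(T)$.

For Theorem 2, take $\bar H=Ce^{2b\Gamma(2T)/3}$. The derivative of $e^{b\Gamma(t)}$ tends to 0, so $B^{3/2}=o(T)$. Also $\Delta=O(1)$ by (C3a).

In both cases the exceptional probabilities are summable and $(1+\Delta)vB^{3/2}\to0$. The strong law gives $\limsup_t|\mathcal B_a\cap[0,t]|/t\le\eta(a)\le\epsilon$. So a.s. the right side of (15) is eventually at most $C\epsilon$. Summing over the dyadic intervals and letting $\epsilon\downarrow0$,

$$S(t)=\int_0^ts(r[u])\,du+o(t)\quad\text{a.s.}\tag{19}$$

Together with (1) and $A(t)/t\to\lambda$, this proves (17). In Theorem 1 we have $s(r[t])\to s(r^*)\ge\lambda$, so rate stability follows.

*Tightness in Theorem 1.* Let $\bar w>0$, so that $s_k(r^*)>\lambda_k$ for all $k$. Fix $\epsilon$ small compared with these gaps, and take $\bar H=H(r^*)+1$. Since $Q$ is Lipschitz, it suffices to consider large integers $t$.

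Apply (15) with $J=[t-T,t)$ and $\omega=v=1/T$, for all integers $T\in[T_0,t/2]$. The exceptional probabilities total $O(T_0^{-2})$, and

$$(1+\Delta)v\le C/T_0+\sup_{u\ge t/2}\gamma(u).$$

Extend $(\zeta_j)$ to an i.i.d. sequence indexed by $\mathbb Z$, which only enlarges $\mathcal B_a$. Then $|\mathcal B_a\cap[j-1,j)|$ is a stationary ergodic sequence of mean at most $\epsilon$. So the probability that $|\mathcal B_a\cap[t-T,t)|>2\epsilon T$ for some $T\ge T_0$ tends to 0 as $T_0\to\infty$, uniformly in $t$. The same holds for deviations of $A(t)-A(t-T)$ from $\lambda T$ by more than $\epsilon T$.

Recall that $r[u]\to r^*$ a.s. It follows that, with probability tending to 1 as $t\to\infty$ and then $T_0\to\infty$,

$$A(t)-A(t-T)\le S(t)-S(t-T)$$

for all integers $T\in[T_0,t/2]$. By (19), the same holds for all $T\in(t/2,t]$ with probability tending to 1. On these events, (1) gives $Q_k(t)\le\bar\lambda(T_0+1)$ for all $k$. ∎

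### G. Proof of Proposition 2

Choose update times $u_j=t_{i_j}$ with $u_1\ge4$, $u_{j+1}\ge4u_j$ and $u_j\gamma_{i_j}\ge2^j$. Let a transmission have length $2^{-j}u_j$ with probability $1/u_j$, for $j\ge1$, and length 1 otherwise. Its mean is at most 2.

Let traffic arrive at the constant rate $\lambda=3/4$. Since $s(0)\le2/3$, we have $r^*>0$, and so $\lambda+w(r^*)=s(r^*)<1$.

All lengths and backoff rates are at least 1. So a.s., for large $l$, transmission number $l$ starts between times $l-1$ and $4l$.

Consider the event that some transmission with number in $(u_j/16,u_j/8]$ has length $2^{-j}u_j$. These events are independent, and their probabilities tend to $1-e^{-1/16}$. So a.s. infinitely many occur.

For large $j$, such a transmission ends by time $u_j$. Hence $\Gamma$ increases by at least 1 during it, and the periods contained in it have total step size at least $1-o(1)$. In these periods $s'=1$. If $r(i)\to r^*$, then (6) lowers the TA across them by at least $1-s(r^*)-o(1)$. This contradicts convergence. ∎

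### H. Proof of Theorem 3

*Step 1: the graph.* Put

$$\chi=\lambda_0\kappa/2,\quad h=2+\lceil1/\chi\rceil,\quad q=2h+1,\quad N=\lceil1/\lambda_0\rceil,\quad K=6qN+2.$$

Then $K$ is even, $\gcd(q,K)=1$, $q/K\le\lambda_0/6$ and $\chi(h-1)>1$.

The links are the points of the ring $\mathbb Z_K$. Two links at cyclic distance $d$ conflict in $G$ if $q\le d\le2q$, or if $d\ge q$ and $d$ is odd. An *arc* is a set of $q$ consecutive links.

Take the even links in the arcs that begin at $3qj$, for $0\le j<2N$. They form an IS of size at least $2Nh\ge K/10$. Averaging its rotations shows that $\frac1{10}\mathbf 1\in\bar{\mathcal C}$.

Let $G'\supset G$ be the graph in which all pairs at distance at least $q$ conflict. Its IS's are the subsets of arcs. For such a set $x$, put $D=q-|x|$.

If $D<h$, the same links are free in $G$ and $G'$. Indeed, $x$ then contains links of both parities. A link that is free in $G$ must be at distance less than $q$ from an active link of the opposite parity. It is then within $2q$ of every active link, and hence at distance less than $q$ from each of them.

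So the two networks can be coupled to agree until $D$ reaches $h$. From now on we work with $G'$, and $s$ and $g$ refer to $G'$.

*Step 2: estimates near the diagonal.* Write $r=\bar r\mathbf 1+r^\perp$ with $r^\perp\perp\mathbf 1$. Let $\mathcal R=\{r\ge0:\|r^\perp\|\le2\}$. On $\mathcal R$, the backoff rates are at least 1 and within a factor $e^4$ of each other.

A given full arc can be reached from any state in at most $q+2K$ jumps. First fill an arc. Then repeatedly deactivate its first link and activate the link after its last. Each of these jumps has probability bounded below, uniformly on $\mathcal R$, and mean holding times are at most 1.

So the mean hitting and return times of that arc are bounded on $\mathcal R$. The proof of Lemma 3, with that arc in place of 0, gives

$$\beta_B(x,r)\le C/B\qquad(r\in\mathcal R).\tag{20}$$

Each full arc also has stationary probability bounded below on $\mathcal R$. Comparing consecutive arcs, we find $\mu',\mu>0$ such that, for all $r\in\mathcal R$ and $\xi\perp\mathbf 1$,

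$$\operatorname{Var}_{p(\cdot;r)}(\xi\cdot x)\ge\mu'\sum_k(\xi_{k+q}-\xi_k)^2\ge\mu\|\xi\|^2.$$

The last step uses $\gcd(q,K)=1$. By symmetry, $g(\bar r\mathbf 1)$ is a multiple of $\mathbf 1$. Since $w$ is non-increasing, it follows that $r^\perp\cdot g(r)\ge\mu\|r^\perp\|^2$ on $\mathcal R$.

Also, $\sum_ks_k\le q$. Hence a flow with $\|z^\perp(0)\|\le1$ and $\bar z(0)\ge2$ stays in the open orthant and satisfies

$$\|z^\perp(\theta)\|\le e^{-\mu\theta},\qquad \bar z(\theta)\ge\bar z(0)+\tfrac56\lambda_0\theta.\tag{21}$$

*Step 3: growth of the TA's.* Let $\mathcal A_n$ be the following event in the network $G$:

- every link receives traffic at rate 1 up to time $t_n$;
- no link starts before $t_{n-1}$;
- in period $n$, exactly the links $0,\dots,q-1$ start, and none finishes.

This event has positive probability. On it, for large $n$, we have $D(t_n)=0$, $\bar r(n)\ge\Gamma_n-1$ and $\|r^\perp(n)\|\le\sqrt K\alpha(n)\le1$. Condition on $\mathcal A_n$, and run the network $G'$ from time $t_n$.

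Apply Lemma 4, in its exponential form, to the windows after $n$, with a fixed small $\epsilon$ and a fixed large $B$. Since $v_n\to0$, the probabilities (13) total $o(1)$. Kolmogorov's inequality gives

$$\sup_{t\ge t_n}\Big\|\int_{t_n}^t\gamma(\dot A-\lambda)\Big\|\le\epsilon$$

with conditional probability $1-o(1)$. Now use (20) and Lemma 6. With conditional probability $1-o(1)$, the tracking error at each index is at most $\min\{1-e^{-\mu},\lambda_0/3\}$, provided that the earlier iterates from $n$ on lie in $\mathcal R$.

By (21) and induction, all these iterates lie in $\mathcal R$, and

$$\|r^\perp(n_j)\|\le1,\qquad \bar r(n_j)\ge\Gamma_n-1+\tfrac12\lambda_0(\Gamma_{n_j}-\Gamma_n).$$

For $n_j\le i<n_{j+1}$ and large $n$, we also get $r_k(i)\ge\bar r(n_j)-2\ge\frac12\lambda_0\Gamma_{i+1}$. Therefore, with conditional probability $1-o(1)$,

$$e^{r_k[t]}\ge t^\chi\qquad\text{for all }k\text{ and all }t\ge t_n.\tag{22}$$

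*Step 4: no escape.* Stop the process when (22) first fails. Before that time, $D$ increases by 1 at rate at most $q$. When $D\ge1$, some link is free, so $D$ decreases by 1 at rate at least $t^\chi$.

Consider an excursion of $D$ from 0 that begins at time $t$, and put $\vartheta=t^\chi/q>1$. During the excursion, $\vartheta^D-1$ is a nonnegative supermartingale. So the excursion reaches $h$ with probability at most

$$\frac{\vartheta-1}{\vartheta^h-1}\le\vartheta^{1-h}.$$

Excursions begin at rate at most $q$. The probability that any of them reaches $h$ before the stopping time is thus at most

$$\int_{t_n}^\infty q^ht^{-\chi(h-1)}dt=o(1).$$

So for large $n$, with positive probability, $\mathcal A_n$ occurs, (22) holds, and $D<h$ for all $t\ge t_n$. On this event the networks $G$ and $G'$ agree forever. All TA's tend to infinity, and at most $q\le K\lambda_0/6$ links are ever active together. The bound on the queues follows from the strong law for the arrivals. ∎
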